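# Memory Requirements of On-Line Search Applied to Reaching Goal States in Deterministic Domains

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement Learning, Exploration, Real-Time Search, Space Complexity

## Abstract

This report determines, up to logarithmic factors, how much an agent must remember to reach a goal state in an unknown deterministic domain as quickly as Q-learning does. Koenig and Simmons proved that Q-learning needs $O(ed)$ steps in a domain with $n$ states, $e$ actions, and depth $d$. The number of steps is optimal, but the algorithm stores a value for each of the $e$ actions. We show that this table is unnecessary. A deterministic algorithm with no action model and only $O(n\log e)$ words of memory reaches a goal state in $O(e\min\{n,\,d\log^4 e\})$ steps. Conversely, with slightly fewer than $n/2$ bits, even a randomized algorithm can need $\Omega(e^2d^2/n)$ steps. We also show that Q-learning itself keeps the exact bound $O(ed)$ with $O(\log\log d)$ bits per action and one counter per state.

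## 1 Introduction

Suppose that an agent is placed in a directed graph that it has never seen and has to find a goal. It recognizes the state it is in and sees which actions are available. It learns where an action leads only by executing it, and a wrong choice may force a long detour. Two resources matter: the number of actions that the agent executes and the amount of information that it retains.

The first resource is well understood. [16] showed that uninformed reinforcement learning can need exponentially many steps. Koenig and Simmons [12, Theorem 2] proved that $O(ed)$ steps suffice for Q-learning if every action is penalized. They also showed that the resulting bounds $O(en)$ and, without duplicate actions, $O(n^3)$ cannot be improved by any uninformed algorithm. Later work obtained better bounds for nearly Eulerian domains by learning a map [7, 2, 13, 8], and treated probabilistic domains with a table indexed by actions [14, 5].

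Less is known about the second resource. Q-learning stores $e$ values, which can be quadratic in $n$ even without duplicate actions. Value-iteration stores only $n$ values, but must be given the successor of every action [12]. [17] achieves $O(ed)$ steps with one pointer per state, but only in Eulerian domains. For general domains, [9] explores with a logarithmic number of bits per state. Finite automata with constant-size marks need $O(en+n^2\log n)$ steps [1], later improved to $O(en+n^2\log\log n)$ [4]. These guarantees do not improve when the depth is small. We know of no earlier algorithm for general domains that comes within polylogarithmic factors of $ed$ steps with polynomially fewer than $e$ bits.

We use the notation and assumptions of [12]. $S$ is the set of states, $n=|S|\ge2$, and $G\neq\emptyset$ is the set of goal states. $A(s)$ is the set of actions in $s$, and $e=\sum_s|A(s)|$. Action $a\in A(s)$ leads to $succ(s,a)$. The state space is strongly connected, so $n\le e$. The **goal distance** $gd(s)$ is the length of a shortest path from $s$ to $G$, and the **depth** $d$ is the largest distance between two states. The agent knows none of $n$, $e$, and $d$.

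Our results are the following.

- A deterministic algorithm with $O(n\log e)$ words reaches a goal state in $O(e\min\{n,d\log^4e\})$ steps (Theorem 3, the main result). It keeps the bounds $O(en)$ and $O(n^3)$ of [12] exactly, and $O(ed)$ up to logarithms. It saves a factor of about $e/n$ in memory.
- Both resources are optimal up to logarithms. With at most $n/2-2$ bits, the number of steps grows by a factor of order $ed/n$ (Theorem 4).
- A rounded form of Q-learning needs $O(ed)$ steps and exponentially fewer bits per action than the original (Theorem 1).

The main result has a price. Its depth-dependent bound contains a factor $\log^4e$, and its algorithm keeps its information centrally and plans between action executions. Theorem 1 saves less memory, but gives up nothing in the model or the big-O bound of [12]. All proofs are in the appendix.

## 2 Memory of On-Line Search Algorithms

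**Definition 1** *The **memory** of an algorithm is all information that survives from one action execution to the next, whether it is kept in the agent or in the states. The algorithm computes its next action and its new memory from its old memory and its current state. A randomized algorithm may also use fresh random bits.*

A **word** has $O(\log e)$ bits and can hold the name of a state or an action. The actions of a state come in a fixed order.

An agent that does not care about short detours needs little memory. The next lemma is a simple baseline in the spirit of the depth-first methods [1, 13].

**Lemma 1** *A deterministic algorithm with $O(n)$ words reaches a goal state after at most $en$ steps.*

The difficulty is to keep the detours short. Q-learning retries an action seldom if the action caused a long detour, and often otherwise. An agent that forgets which actions are expensive may retry each of them $d$ times at a cost of $d$ steps each.

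## 3 Reaching a Goal State with Rounded Q-Values

Q-learning needs to remember only the order of magnitude of each detour. Write $q(s,a)$ for the negated Q-value and let $v(s)=\min_a q(s,a)$. The **rounded Q-learning algorithm** is shown in Figure 1.

> Initially, $q(s,a)=0$ for all $s$ and $a$.
>
> 1. Let $s$ be the current state. Stop if $s\in G$.
> 2. Execute an action $a$ with $q(s,a)=v(s)$.
> 3. Set $y:=1+v(succ(s,a))$ and $j:=y-v(s)$.
> 4. If $j\ge1$, let $k$ be the largest integer with $2^k\le\max(1,j/2)$, and set $q(s,a):=2^k\lfloor y/2^k\rfloor$.
> 5. Go to 1.

*Figure 1: The rounded Q-learning algorithm*

Like Q-learning, it keeps all information in the states, and passes information only from the new state to the former one.

**Theorem 1** *Rounded Q-learning reaches a goal state after at most $3e(d+1)$ steps. It can be implemented with $\log_2\log_2(d+1)+O(1)$ bits per action and $\log_2(d+1)+O(1)$ further bits per state.*

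The memory is still proportional to $e$. Removing this dependence requires a different algorithm.

## 4 Reaching a Goal State without Q-Values

A breadth-first search finds a goal with $O(n)$ words and tries each action once. After each try, however, the agent may not know a short way back to the root of the search. We therefore run many searches at once and let the agent continue whichever one it can reach. When two searches of similar importance find a common state, a single search from that state replaces them. The crucial point is that both old roots have a short known path to the new one, although neither may have a short known path to the other.

### 4.1 Centers, Trees, and Routes

Let $\beta=3/2$. The **weight** of a set $Y$ of states is $w(Y)=\sum_{s\in Y}|A(s)|$.

**Definition 2** *A **center** $c$ consists of a state, an integer $level(c)\ge0$, and a partial breadth-first search from that state. Its **tree** $T(c)$ contains the states that the search has discovered, each with the action that discovered it. The tree of a new center contains only its root.*

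Several centers may be located at the same state. A search expands states in the order of their discovery, one action at a time. To perform the next **probe** of $c$, the agent walks from the root along the tree to the state being expanded, executes the next action there, and adds the successor to $T(c)$ if it is missing.

Let $D$ be the largest depth that any tree has had so far, or $1$ if that is larger. Let $\lambda$ be one plus the largest level so far. Neither quantity ever decreases.

**Definition 3** *Every visited state $s$ stores either one action or one center located at $s$. Following the stored actions from $s$ gives the **route** of $s$, which ends at a center $home(s)$. The **basin** of $c$ is $\{s: home(s)=c\}$. If the route of $s$ has length $len(s)$, then the **value** of $s$ is*

$$U(s)=level(home(s))-len(s)/D .$$

Thus every action has penalty $1/D$, and stopping at a center earns its level. The **stored actions** are those of the routes and the trees.

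Two rules change the centers. Neither moves the agent.

- **Meeting.** If two centers of the same level $i$ have a common state $z$ in their trees, replace them by one new center of level $i+1$ at $z$. Give every visited state a route of maximal value among the paths of stored actions that end at a current center. The two old trees may be used for this. Then discard them.
- **Promotion.** If the basin of a center of level $i$ has weight at least $\beta^{i+1}$, replace it by a new center of level $i+1$ at the same state. The new center inherits the basin.

The routes in the meeting rule form an optimal stationary policy for a deterministic problem with strictly positive action costs. They therefore have no cycles and need only one entry per state.

**Definition 4** *A center $c$ is **open** iff $T(c)$ contains a goal state or $w(T(c))<3\lambda\beta^{level(c)}$.*

The **meeting-point algorithm** is shown in Figure 2.

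> 1. Let $s$ be the current state. If this is its first visit, create a center of level $0$ at $s$ and make it the home of $s$.
> 2. Apply the meeting and promotion rules, in any order, until neither applies.
> 3. Stop if $s\in G$.
> 4. Follow a shortest path of stored actions to a nearest open center $c$.
> 5. If $T(c)$ contains a goal state, walk to it along the tree. Otherwise perform the next probe of $c$.
> 6. Go to 1.

*Figure 2: The meeting-point algorithm*

We analyze a sequence of **trials**. After the algorithm stops, the agent may be moved to any state and restarted at line 1 with its memory intact. The first case of line 5 matters only in later trials.

### 4.2 Complexity Analysis

The first lemma shows that routes stay short, although centers keep moving.

**Lemma 2** *At all times $D\le d$, and a center whose tree has no goal state has a next probe. Every value $U(s)$ is non-decreasing and lies in $[0,\lambda-1]$. Every route has length at most $D(\lambda-1)$.*

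The second bounds the work, including the work spent on searches that were later discarded. Let $Z$ be the sum of $\beta^{level(c)}$ over all centers ever created.

**Lemma 3** *At all times $Z\le4e\lambda$. Consequently $\lambda=O(\log e)$, line 2 terminates, and at most $12e\lambda^2$ probes are made in all trials together.*

The third is the central one. The quota in Definition 4 limits the work, but the agent must never be stranded among centers that have used up their quotas.

**Lemma 4** *Whenever line 4 is reached, stored actions lead from the current state to an open center in at most $D\lambda(1+\log_2(4e\lambda))$ steps.*

Informally, a center that is not open has discovered much more weight than its own basin holds. Trees overlap little, so any set of such centers leads to a set of centers that is twice as heavy. This can happen only logarithmically often. Merging objects of equal level is familiar from [10], and the doubling argument resembles the ball growing of [3].

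**Theorem 2** *The meeting-point algorithm uses $O(n\log e)$ words. It completes any $K\ge1$ trials in a total of $O(ed\log^4e+Kd\log^2e)$ steps.*

Alternating it with the algorithm of Lemma 1 gives the main result.

**Theorem 3** *There is a deterministic, uninformed on-line search algorithm that uses $O(n\log e)$ words and reaches a goal state after at most $O(e\min\{n,\,d\log^4e\})$ steps.*

For example, let $e=\Theta(n^2)$ and $d=\Theta(\sqrt n)$. Q-learning guarantees $O(n^{2.5})$ steps and stores $\Theta(n^2)$ values. The small-memory bounds of Section 1 give $O(n^3)$ steps. Theorem 3 gives $O(n^{2.5}\log^4n)$ steps with $O(n\log n)$ words.

### 4.3 Comparison to other On-Line Search Algorithms

It is known that exploration can require $\Omega(n)$ bits [9]. This leaves open whether far less memory suffices in shallow domains whose states are recognizable. The next theorem shows that it does not, if the agent is to remain fast.

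**Theorem 4** *For all integers $m,h\ge1$ and $b\ge16$, there is a family of domains with $n=2mh+2$, $e=\Theta(bn)$, and $2h\le d\le4h+1$ that has the following properties.*

1. *Every algorithm needs $\Omega(ed)$ expected steps in some domain of the family.*
2. *Every algorithm with at most $n/2-2$ bits of memory needs $\Omega(bed^2)=\Omega(e^2d^2/n)$ expected steps in some domain of the family.*

*Both statements apply to randomized algorithms that know the family.*

Part 1 is the lower bound of [12] in a form that allows any depth and randomization. Part 2 locates the memory threshold. Whenever $ed/n$ is superpolylogarithmic, $O(n\log^2e)$ bits suffice to stay within polylogarithmic factors of $ed$ steps, and $n/2-2$ bits do not.

## 5 Finding Shortest Paths

The path along which the agent first reaches a goal need not be short. An exactly optimal path can be found within the same bounds, because Theorem 2 makes repeated returns to the start state cheap.

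**Theorem 5** *A deterministic algorithm with $O(n\log e)$ words finds shortest paths from the start state to all states, and terminates, after $O(ed\log^4e)$ steps.*

## 6 Extensions

If a bound in expectation is acceptable, random priorities can replace the two rules and the planning in line 4. The idea of searching until a state of better random rank appears is taken from least-element lists [6] and distance oracles [15].

In the **random-priority algorithm**, each state $s$ draws a uniform priority from $[0,1]$ on its first visit and starts its own breadth-first search. The search is finished once it discovers a state of smaller priority, called $next(s)$. The agent repeats the following until it enters a goal state. If the search of its current state $s$ is finished, it walks along that tree to $next(s)$. Otherwise it performs the next probe of that search.

**Theorem 6** *If no state has more than $b$ actions, the random-priority algorithm reaches a goal state in $O(nbd\log^2n)$ expected steps and uses $O(n\log n)$ words in expectation. It performs an amortized constant number of table operations and priority comparisons per step.*

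If all states have the same number of actions, the step bound is $O(ed\log^2n)$.

## 7 Further Problems

We have not settled the following questions.

- Can the exact bound $O(ed)$ be achieved with nearly linear memory in $n$?
- Can the memory of Theorem 3 be distributed over the states, with only local access?
- [12] finds shortest paths from *all* states to a goal in $O(ed)$ steps. Theorem 5 handles one source. Can the task for all states be solved about as fast with small memory?
- Does a similar saving exist in probabilistic domains, where a stored path cannot be followed reliably?

## 8 Conclusion

The speed of Q-learning in deterministic domains does not depend on having a value for every action. Up to logarithmic factors, memory proportional to the number of states is both sufficient and necessary for it. Figure 3 collects the bounds.

| Algorithm | Memory in bits | Steps |
|---|---|---|
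| Q-learning [12] | $O(e\log d)$ | $O(ed)$ |
| rounded Q-learning (Theorem 1) | $O(e\log\log d+n\log d)$ | $O(ed)$ |
| baseline (Lemma 1) | $O(n\log e)$ | $O(en)$ |
| Theorem 3 | $O(n\log^2e)$ | $O(e\min\{n,d\log^4e\})$ |
| every algorithm (Theorem 4) | unlimited | $\Omega(ed)$ |
| every algorithm (Theorem 4) | at most $n/2-2$ | $\Omega(e^2d^2/n)$ |

*Figure 3: Memory and steps for reaching a goal state*

# Appendix

## A Upper Bounds

### A.1 Reaching a Goal State with a Sparse Map

**Proof of Lemma 1.** Keep a graph $H$ on the visited states and, for each such state, the number of its actions tried so far. Repeatedly walk in $H$ to a state with an untried action and execute that action. Add it to $H$ unless its head is already reachable from its tail in $H$.

$H$ has the same reachability relation as the graph of all tried actions. While no goal has been visited, a path from the agent to a goal contains an untried action, and the tail of the first one is reachable in $H$. Each try thus costs at most $n$ steps, and there are at most $e$ tries.

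Every visited state reaches the agent's state in $H$. An added action therefore either enters a new state or merges strongly connected components of $H$. Each case occurs at most $n-1$ times. ∎

### A.2 Reaching a Goal State with Rounded Q-Values

**Proof of Theorem 1.** Let $j_t$ be the value of $j$ in step $t$, and let $\Delta_t$ be the change of the updated $q$-value. If $j_t\le0$, then $\Delta_t=0$. If $j_t\ge1$, then $\Delta_t\ge j_t-2^k+1\ge j_t/2$. So all values are non-decreasing, and $j_t\le2\Delta_t$ in both cases.

An update gives $q(s,a)\le y$, and the values of goal states stay $0$. By induction, $q(s,a)\le1+gd(succ(s,a))$ and $v(s)\le gd(s)$. Hence $\sum_t\Delta_t\le e(d+1)$.

Let $s_t$ and $v_t$ be the state and the values before step $t$. No value $v(s)$ rises by more than $\Delta_t$ in step $t$. Therefore

$$j_t=1+v_t(s_{t+1})-v_t(s_t)\ \ge\ 1+v_{t+1}(s_{t+1})-v_t(s_t)-\Delta_t .$$

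Sum over the first $T$ steps and use $v_0(s_0)=0\le v_T(s_T)$. This gives $T\le\sum_t(j_t+\Delta_t)\le3e(d+1)$.

For the memory bound, store $v(s)\le d$ explicitly. For each action, store the exponent $k$ of its last update and the residue of $q(s,a)/2^k$ modulo $4$. Both are initially $0$. At an update $j<2^{k+2}$, so afterwards

$$v(s)\le q(s,a)<v(s)+4\cdot2^k .$$

This remains true as $v(s)$ rises. The interval contains exactly four multiples of $2^k$, and the residue identifies the correct one. After an update, the new $v(s)$ is computed as the minimum of the new value and the other decoded values. Finally, $k\le\log_2(d+1)$. ∎

### A.3 Reaching a Goal State without Q-Values

**Proof of Lemma 2.** Consider a center located at $x$ whose tree has no goal state. If all states of the tree were fully expanded, the tree would be closed under all actions and would contain a goal. So a next probe exists.

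A breadth-first search that has expanded all states of depth less than $gd(x)$ has discovered a goal. Thus every probe is made from depth at most $gd(x)-1$. No probes follow the discovery of a goal. Hence every tree has depth at most $d$, and $D\le d$.

A state has value $0$ on its first visit. Its value can change in three ways.

- If $D$ increases, the penalty $len(s)/D$ does not increase.
- If its home is promoted, its value increases by exactly $1$.
- Suppose that two centers of level $i$ meet at $z$. If the home of $s$ is neither of them, the old route is still available. Otherwise, extend the old route by the tree path to $z$, which has length at most $D$. The extended path has value at least $i+1-(len(s)+D)/D=i-len(s)/D$. In both cases the new route is at least as good as the old one.

So $U(s)$ is non-decreasing and $0\le U(s)\le\lambda-1$. Finally, $len(s)=D\,(level(home(s))-U(s))\le D(\lambda-1)$. ∎

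**Proof of Lemma 3.** We split $Z$ according to how the centers were created.

- Line 1 creates at most $n\le e$ centers, each of which contributes $1$.
- A promotion contributes at most the weight of the basin and raises the value of every state in the basin by $1$. By Lemma 2, a state takes part in at most $\lambda-1$ promotions. Promotions thus contribute at most $e(\lambda-1)$.
- A meeting contributes $\beta^{i+1}=\frac34\cdot2\beta^i$, which is three quarters of the contribution of the two centers that it removes. A center is removed at most once, so meetings contribute at most $\frac34Z$.

Hence $Z\le e\lambda+\frac34Z$, that is, $Z\le4e\lambda$. This holds after every single application of a rule.

Some center has level $\lambda-1$, so $\beta^{\lambda-1}\le4e\lambda$. It follows that $\lambda=O(\log e)$. Every application of a rule increases $Z$ by at least $1$, so line 2 terminates.

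The probes of a center $c$ execute distinct actions of states in $T(c)$. When its $p$-th probe is made, $c$ is open and its tree has no goal, so

$$p\le w(T(c))<3\lambda\beta^{level(c)} .$$

Since $\lambda$ never decreases, summing over all centers gives at most $3\lambda Z\le12e\lambda^2$ probes. ∎

**Proof of Lemma 4.** At line 4 neither rule applies. This has two consequences.

(a) Trees of equal level are disjoint, so every state lies in at most $\lambda$ trees.

(b) The basin of every center $c$ has weight less than $\beta\cdot\beta^{level(c)}$.

For a set $X$ of current centers, put $W(X)=\sum_{c\in X}\beta^{level(c)}$. Let $s$ be the current state, and define

$$X_0=\{home(s)\},\qquad Y_j=\bigcup_{c\in X_j}T(c),\qquad X_{j+1}=\{home(y):y\in Y_j\}.$$

Suppose that no center in $X_j$ is open. By (a) and Definition 4,

$$w(Y_j)\ \ge\ \frac1\lambda\sum_{c\in X_j}w(T(c))\ \ge\ 3W(X_j).$$

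The basins of the centers in $X_{j+1}$ cover $Y_j$. By (b), $w(Y_j)\le\frac32W(X_{j+1})$. Therefore $W(X_{j+1})\ge2W(X_j)$.

Now $W(X_0)\ge1$, and $W(X_j)\le Z\le4e\lambda$ for every $j$. So some $X_j$ with $j\le\log_2(4e\lambda)$ contains an open center.

The route of $s$ reaches $X_0$. Every center in $X_{j+1}$ is reached from some center in $X_j$ by one tree path followed by one route. By Lemma 2, this takes at most $D+D(\lambda-1)=D\lambda$ steps. Thus every center in $X_j$ is within $(j+1)D\lambda$ stored actions of $s$. ∎

**Proof of Theorem 2.** By Lemmas 2 and 4, lines 4 and 5 can always be executed. Together they take at most $d\lambda(1+\log_2(4e\lambda))+d=O(d\log^2e)$ steps. Each execution either makes a probe or ends a trial. By Lemma 3 there are at most $12e\lambda^2+K$ executions, which gives the step bound.

There are at most $n$ centers at any time, since neither rule increases their number. The routes take $O(n)$ words. A search needs a constant number of words per state of its tree, plus a pointer to its next action.

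At line 4, the trees have total size at most $n\lambda$ by (a). Before line 4 is reached again, one probe adds at most one entry, and the only other new entries are the roots of new centers. Thus $O(n\lambda)$ words suffice at all times. The computations of routes and shortest paths need space linear in the stored graph. ∎

**Proof of Theorem 3.** For $j=0,1,2,\dots$, run the algorithm of Lemma 1 for $2^j$ steps and then the meeting-point algorithm for $2^j$ steps. Start each run from the current state with empty memory, and stop on entering a goal.

Let $B$ be the smaller of the two step bounds. Both hold for every start state, so the agent stops no later than in the first round with $2^j\ge B$. It has then executed fewer than $8B$ steps. Since $B\le en$, the step counter fits into $O(1)$ words. ∎

### A.4 Finding Shortest Paths

**Proof of Theorem 5.** Run one additional breadth-first search from the start state until all states are expanded. It takes $O(n)$ words and makes $e$ probes of at most $d+1$ steps each.

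After each probe, return to the start state with one trial of the meeting-point algorithm whose only goal is the start state. Keep the memory of that algorithm between trials. Theorem 2 with $K=e$ bounds the total number of steps. The completed breadth-first tree contains the shortest paths. ∎

### A.5 Reaching a Goal State with Random Priorities

**Proof of Theorem 6.** Imagine that all priorities are drawn in advance. Let $\sigma_s$ be the order in which a complete breadth-first search from $s$ discovers the states. It depends only on the domain.

The tree of $s$ grows beyond $j$ states only if $s$ has the smallest priority among the first $j$ states of $\sigma_s$. This has probability $1/j$. The expected total size of the trees is therefore $O(n\log n)$, and the expected number of probes is $O(bn\log n)$. The bits of a priority can be drawn on demand, and $O(\log n)$ bits per state suffice in expectation.

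For every $s$ except the state of smallest priority, $next(s)$ is the first state in $\sigma_s$ with a smaller priority. Follow the chain $s,next(s),\dots$ and reveal priorities only as they are inspected. All states revealed earlier have priority at least that of the current member. So the next member, if it exists, has a priority that is uniform between $0$ and the current one.

By Markov's inequality, the probability that the chain has a $j$-th link that ends at priority at least $n^{-6}$ is at most $n^62^{-j}$. Some priority is below $n^{-6}$ with probability at most $n^{-5}$. Take $j=\lceil12\log_2n\rceil$ and a union bound over $s$. With probability at least $1-2n^{-5}$, all chains have fewer than $j$ links.

Each link and each probe takes at most $d$ steps. Between two probes, the agent follows part of a single chain. If all chains are short, each probe thus accounts for $O(d\log n)$ steps. Otherwise there are still at most $bn^2$ probes, each accounting for at most $nd$ steps, which adds only $O(bd)$ to the expectation.

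Finally, reading a tree path from its parent pointers takes time proportional to the number of steps needed to walk it. ∎

## B Lower Bounds

**Proof of Theorem 4.** Put $N=mh$. A domain of the family has a hub, one goal state, and $m$ locks.

- A **lock** is a sequence of $2h$ states, the first of which is its entrance. Each of the first $h$ states has one action, which leads to the next state.
- The last $h$ states of a lock are **dials**. A dial has $b$ actions. One is correct and leads to the next state, or from the last dial to the hub. The others lead back to the entrance.
- The **hub** is the start state and has $Nb$ actions. One leads to the goal, and each of the others leads to some entrance.
- The goal has one action to each entrance.

The family contains all choices of the correct actions, called **combinations**, and all choices of the successors of the hub. Every such domain is strongly connected, with $n=2N+2$, $e=\Theta(Nb)$, and $2h\le d\le4h+1$.

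*Part 1.* Fix any combination. Choose the goal action of the hub uniformly. Send each other hub action to an independent, uniformly chosen entrance.

We may assume that the algorithm reaches the goal with probability one in every domain, since otherwise there is nothing to prove. Call the first execution of a hub action other than the goal action a **miss**. At all times, the goal action is uniform among the untried hub actions. The expected number of misses is therefore $(Nb-1)/2$. Each is followed by at least $2h$ steps inside a lock. The average over the domains is thus $\Omega(ed)$, and some domain attains the average.

*Part 2.* Suppose that the memory has $M\le N-1=n/2-2$ bits. We first find a combination that is hard for every memory content, by an encoding argument in the style of [11].

Fix a memory content $\mu$, and fix a sequence of random bits for each lock. For each lock, run the algorithm from its entrance with memory $\mu$ until it reaches the hub. For a dial $x$, let $t_x\ge1$ be the number of distinct actions tried at $x$ up to and including the correct one. Call the $m$ runs **quick** if all of them finish and $\sum_xt_x\le Nb/8$.

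If the runs finish, the vector $(t_x)$ determines the combination. Indeed, we can simulate each run from the vector alone, because an action at $x$ is correct exactly if it is the $t_x$-th distinct action tried there. The number of vectors of $N$ positive integers with sum at most $Nb/8$ is

$$\binom{\lfloor Nb/8\rfloor}{N}\le\frac{(Nb/8)^N}{N!}\le\Big(\frac{3b}{8}\Big)^N\le\Big(\frac b2\Big)^N .$$

There are $b^N$ combinations, so the runs are quick for at most a fraction $2^{-N}$ of them.

Now average over the random bits and sum over the $2^M$ memory contents. For a uniformly chosen combination, the expectation of $\sum_\mu\Pr[\text{the runs from }\mu\text{ are quick}]$ is at most $2^{M-N}\le1/2$. Hence there is one combination for which this probability is at most $1/2$ for every $\mu$. Fix it.

If the runs are not quick, then either one of them is infinite, or they execute at least $Nb/8-N\ge Nb/16$ wrong actions. Every wrong action is followed by $h$ steps from the entrance to the first dial. So, for every $\mu$, the expected total length of the $m$ runs is at least $Nbh/32$. A run from a uniformly chosen entrance therefore has expected length at least $bh^2/32$.

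Choose the successors of the hub as in Part 1. Given the history and given that a miss occurs, the entrance reached is uniform. In particular, it is independent of the memory with which the agent leaves the hub. Each miss is thus followed by at least $bh^2/32$ expected steps before the agent is back at the hub. The expected total is at least

$$\frac{Nb-1}{2}\cdot\frac{bh^2}{32}=\Omega(bed^2),$$

and some domain of the family attains this average. Since $b=\Theta(e/n)$, the bound is $\Omega(e^2d^2/n)$. ∎
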